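# Nearly Optimal Communication for Distributed k-Clustering with Outliers on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the communication needed for $k$-center, $k$-median and $k$-means with $z$ outliers when the data are randomly partitioned among $m$ machines and $(1+\epsilon)z$ points may be discarded. Up to polylogarithmic factors and the word length, it is

$$k+\min\Big\{mk+z,\ \frac{mk^2}{\epsilon^2z}\Big\}.$$

Thus the $\Omega(mk)$ barrier for arbitrary partitions does not apply. Beyond a threshold, the communication *decreases* as the number of outliers grows. The upper bound comes from a multilevel recalling method. It has a constant approximation ratio and a constant number of rounds in any metric space, with no dependence on the aspect ratio. The lower bound holds for every approximation ratio and any number of rounds.

## 1. Introduction

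A few stray points can dominate the cost of a clustering. The $(k,z)$-center/median/means problems therefore allow $z$ points to be discarded. All three admit constant approximations in polynomial time (Charikar et al., 2001; Krishnaswamy et al., 2018). In the distributed versions, the $n$ points are spread over $m$ machines that communicate through a coordinator.

For arbitrary partitions, Malkomes et al. (2015) approximated $(k,z)$-center with $O(m(k+z))$ words, and Guha et al. (2017) reduced this to $\tilde O(mk+z)$. Li and Guo (2018) removed the dependence on $z$ by discarding $(1+\epsilon)z$ points. Grunau and Rozhoň (2022) obtained a polynomial-time counterpart for $(k,z)$-means. The last two bounds depend on the aspect ratio $\Delta$. Huang et al. (2023) eliminated $\Delta$ by inliers-recalling sampling, which first discards too many points and then recovers most of the inliers among them.

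For median and means, Huang et al. assume that each point is sent to a random machine, as happens when a dispatcher spreads data for parallel processing. Their analysis takes $z/m=\Omega(\epsilon^{-2}\log n)$ and gives an $O(1/\epsilon^2)$-approximation. Chen et al. (2018) studied the same model with exactly $z$ outliers.

All these bounds contain a term $mk$. The known lower bounds are $\Omega(mk)$ without outliers (Chen et al., 2016) and $\Omega(mk+z)$ for estimating the cost with exactly $z$ outliers (Awasthi et al., 2019). Their proofs choose the partition adversarially, so they leave the cost of the random model open.

### 1.1. Our Contribution

Throughout, let

$$\Gamma=\frac{mk^2}{\epsilon^2z},\qquad G=\min\{mk+z,\Gamma\}.$$

**Theorem 1.1.** *For randomly partitioned $(k,z)$-center/median/means and $\epsilon\in(0,1]$, there is an $O(1)$-round algorithm that outputs an $(O(1),1+\epsilon)$-approximation with probability at least $1-1/n$, using $k+\tilde O(G)$ words. One party runs in time polynomial in $n$ and $m$. Every other machine $i$, holding $n_i$ points, runs in time $\tilde O((n_i+1)k/\epsilon)$.*

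**Theorem 1.2.** *Let $m\ge2$, $k,z\ge1$, $\epsilon\in(0,1]$ and $n\ge(2mkz)^{c}$ for a sufficiently large constant $c$. Suppose that a protocol for one of the three problems outputs an $(\alpha,1+\epsilon)$-approximation, for some finite $\alpha$, with probability at least $2/3$ on every randomly partitioned dataset. Then its worst-case communication is $\Omega(k+G/\log^{18}(2mkz))$ bits. This holds with shared randomness and unlimited rounds, even for points in $\{1,\dots,n\}\subset\mathbb R$.*

*Table 1. Comparison results.*

| Objective | Partition | Approximation | Communication | Reference |
|---|---|---|---|---|
| center | any | $(24(1+\epsilon),1+\epsilon)$ | $O((mk+m\log\Delta)/\epsilon)$ | Li & Guo, 2018 |
| center | any | $(14(1+\epsilon),1+\epsilon)$ | $O(m^3k\log(mk)/\epsilon^2)$ | Huang et al., 2023 |
| means | any | $(O(1),1+\epsilon)$ | $\tilde O(mk/\epsilon)$ if $\Delta=n^{O(1)}$ | Grunau & Rozhoň, 2022 |
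| median/means | random | $(O(1),1)$ | $O(mk\log n+z)$ | Chen et al., 2018 |
| median/means | random | $(O(\epsilon^{-2}),1+\epsilon)$ | $O(m^3k\log n\log(mk)/\epsilon^2)$ | Huang et al., 2023 |
| all three | random | $(O(1),1+\epsilon)$ | $k+\tilde O(G)$ | Theorem 1.1 |

*Table 2. The optimal communication up to polylogarithmic factors, where $z_0=\min\{k/\epsilon^2,k\sqrt m/\epsilon\}$.*

| $z\le z_0$ | $z_0\le z\le mk/\epsilon^2$ | $z\ge mk/\epsilon^2$ |
|---|---|---|
| $mk+z$ | $mk^2/(\epsilon^2z)$ | $k$ |

Under the assumption of Huang et al. on $z/m$, our communication is at most $\tilde O(k^2)$, whatever $m$, $\epsilon$ and $\Delta$ are. The ratio also drops from $O(1/\epsilon^2)$ to an absolute constant. In exchange, we use more rounds, we do not optimize constants or logarithms, and we need the random partition for the center objective as well.

**Techniques.** The first few machines hold a uniform sample, and sampling reduces the number of outliers (Charikar et al., 2003). Running an $\tilde O(mk+z)$-word algorithm on such a sample would cost about $\Gamma+k/\epsilon^2$. To remove the second term, we recall inliers in $\log(1/\epsilon)$ levels. Level $\ell$ uses about $2^\ell k$ representatives but is responsible for only about $2^{-\ell}z$ inliers. It can therefore be counted on $2^\ell$ times fewer machines, so every level costs $\tilde O(\Gamma)$. This balance is in the spirit of multilevel Monte Carlo (Giles, 2008).

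For the lower bound, the adversary can choose only the multiplicity of each point. We hide rare informative points among frequent decoys, so that a machine cannot tell which of its points are worth reporting. The analysis uses tools of Bar-Yossef et al. (2004), Jayram (2009), Barak et al. (2010) and Braverman et al. (2013; 2016). Chakrabarti et al. (2008) proved lower bounds under random allocation for other problems. A related statistical result is that of Acharya et al. (2021), on estimating discrete distributions with several samples per user.

## 2. Preliminaries

The input is a multiset $P$ of at most $n$ points in a metric space with distance $d$. The parameters $n,m,k,z,\epsilon$ are public, with $1\le k,z\le n$. For the upper bound we assume $|P|>z$, since otherwise every solution has cost zero. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with failure probability $n^{-c}$, for a constant $c$ as large as needed.

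Let $q=\infty,1,2$ for center, median and means, respectively. For $C\subseteq P$ with $|C|\le k$ and an integer $y$, let $\mathrm{cost}_y(C)$ be the $\ell_q$ norm of $(d(p,C))_{p\in P}$ after deleting its $y$ largest entries. Let $\mathrm{OPT}_y$ be its minimum. For means this is the square root of the usual objective. An $(\alpha,\beta)$-approximation satisfies $\mathrm{cost}_{\lfloor\beta z\rfloor}(C)\le\alpha\,\mathrm{OPT}_z$.

For a nonincreasing function $T$, define

$$\Phi(T)=\Big(\int_0^\infty \max\{T(t),0\}\,qt^{q-1}dt\Big)^{1/q}.$$

For $q=\infty$, let $\Phi(T)=\sup\{t\ge0:T(t)>0\}$, with $\sup\emptyset=0$. If $T(t)=\#\{p:d(p,C)>t\}$, then $\mathrm{cost}_y(C)=\Phi(T-y)$.

**Computation Model.** Each point goes independently to a uniformly random machine. Based on what it has seen, the coordinator chooses which link is used next and in which direction. It finally outputs the centers. A word holds a point, a length, or an $O(\log n)$-bit integer.

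**Lemma 2.1 (Bernstein's inequality).** *Let $0<\delta\le1$ and $\kappa,\tau>0$. Suppose $X$ contains each element of $A$ independently with probability $\rho\ge\min\{1,\kappa/(\delta\tau)\}$. Then $\big||A\cap X|/\rho-|A|\big|\le\delta|A|+\tau$ with probability at least $1-2e^{-\kappa/3}$.*

The next lemma is a tail version of successive sampling (Mettu & Plaxton, 2004). Proofs for this section and the next are in Appendix A.

**Lemma 2.2.** *Given a multiset $Q$ of at most $n$ points and an integer $K$, in time $\tilde O(|Q|K)$ one can compute a map $\phi:Q\to Q$ with $O(K\log^2n)$ values, and radii $\mathrm{rad}(p)\ge d(p,\phi(p))$ with $O(\log n)$ values. For any fixed set $C$ of at most $K$ points, with high probability,*

$$\#\{p:\mathrm{rad}(p)>2t\}\le4\,\#\{p:d(p,C)>t\}\qquad\text{for all }t\ge0.$$

**Theorem 2.3** (Charikar et al., 2001; Chakrabarty & Negahbani, 2018; Krishnaswamy et al., 2018). *Given clients and candidate centers in a metric space, each of the three objectives has a polynomial-time $O(1)$-approximation that respects the prescribed numbers of centers and outliers.*

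These give the first term of $G$, which is essentially the bound of Guha et al. (2017).

**Lemma 2.4.** *For any partition, an $(O(1),1)$-approximation can be found with high probability in $O(1)$ rounds, with $\tilde O(mk+z)$ words and local time $\tilde O((n_i+1)k)$.*

## 3. Algorithm for Distributed $(k,z)$-Center by Multilevel Recalling

It suffices to discard $(1+O(\epsilon))z$ points. We may therefore take $\epsilon=2^{-L}$ smaller than a suitable constant. By Lemma 2.4 we may assume $\Gamma<mk+z$. This implies $\epsilon z\ge1/2$, and hence $L=O(\log n)$.

Let $\kappa=ck\log n$ for a large constant $c$, and let $\gamma$ be the largest power of two not exceeding $\epsilon/(2L+2)$. For $0\le\ell\le L$, set

$$\delta_\ell=2^\ell\gamma,\qquad \eta_\ell=\frac{2^{-\ell}}{L+1},\qquad \theta_\ell=\min\Big\{1,\frac{100\kappa}{\eta_\ell z}\Big\},\qquad K_\ell=k+\Big\lceil\frac{400\kappa}{\eta_\ell}\Big\rceil.$$

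Let $\rho_\ell$ be $\min\{1,\kappa/(\delta_\ell\gamma z)\}$ rounded up to a power of two, and let $x_\ell=\theta_L+\rho_\ell(1-\theta_L)$.

Machine $i$ gives each of its points a uniform key $u_p\in[(i-1)/m,i/m)$. Because the partition is random, the keys are independent and uniform in $[0,1)$. Define

$$Q_\ell=\{p:u_p<\theta_\ell\},\qquad X_\ell=\{p:\theta_L\le u_p<x_\ell\}.$$

The sets $Q_\ell$ supply representatives, and the sets $X_\ell$ supply counts. Machine 1 is the *leader*. The *level-$\ell$ machines* are those whose key interval meets $[0,x_\ell)$. Apart from the leader, their number is at most

$$mx_\ell=\tilde O\big(mk/(2^\ell\epsilon^2z)\big).\tag{1}$$

Algorithm 1 gives the outline, and the rest of this section defines its ingredients. The coordinator relays all messages.

> **Algorithm 1: Multilevel recalling**
>
> 1. **Representatives.** For each $\ell$, every level-$\ell$ machine applies Lemma 2.2 with $K_\ell$ to its part of $Q_\ell$. It sends the images, their multiplicities and its largest radius to the leader. The leader applies Lemma 2.2 with $K_\ell$ to the union of these multisets, and calls the image $S_\ell$. Let $\nu_\ell$ be the largest radius of the first stage plus the largest radius of the second.
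> 2. **Scale.** The leader sends $S_0,\dots,S_\ell$ and ball families $\mathcal B_0,\dots,\mathcal B_\ell$ to the level-$\ell$ machines. From their counts it computes a rough estimate $v$ of the optimum.
> 3. **Recalling.** The leader sends $v$, which determines $O(\log n)$ guesses $\Lambda$. The machines return counts for each guess. The leader solves one weighted instance per guess and outputs the solution of least value.

Write $S_{\le\ell}=S_0\cup\dots\cup S_\ell$ and $S=S_{\le L}$. Every point of $Q_\ell$ is within $\nu_\ell$ of $S_\ell$. Since $|P|>z$, these sets are nonempty with high probability.

A *reference solution* is a fixed pair $(C,Z)$ of subsets of $P$ with $1\le|C|\le k$ and $|Z|\le2z$. Its inliers are $I=P\setminus Z$, and we write $T_I(t)=\#\{p\in I:d(p,C)>t\}$.

**Lemma 3.1.** *For a reference solution, with high probability, every $\ell$ satisfies $\nu_\ell\le8\max_{p\in I}d(p,C)$ and*

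$$\#\{p\in I:d(p,S_\ell)>10t\}\le73\,T_I(t)+\eta_\ell z\qquad\text{for all }t\ge0.$$

**Counting recalled points.** A *labeling* assigns to each point a level $\mathrm{lev}(p)\in\{0,\dots,L,\infty\}$. A point of finite level also gets a representative $\pi(p)\in S$ and an offset $a(p)\ge d(p,\pi(p))$. Put

$$D(p,C)=a(p)+d(\pi(p),C)\ \ge\ d(p,C),$$

with $D=\infty$ at level $\infty$. For centers $C$ and a distance $t$, define

$$U=\{p:\mathrm{lev}(p)>0\text{ or }D(p,C)>t\},\qquad R_\ell=\{p:\mathrm{lev}(p)=\ell,\ D(p,C)\le t\}.$$

Level 0 leaves $U$ uncovered, and level $\ell\ge1$ recalls $R_\ell$. Hence $\#\{p:D(p,C)>t\}=|U|-\sum_{\ell\ge1}|R_\ell|$. With $\langle A\rangle_\ell=|A\cap Q_L|+|A\cap X_\ell|/\rho_\ell$, our estimates are

$$\hat T_C(t)=(1+2\gamma)\langle U\rangle_0-\sum_{\ell=1}^L(1-\delta_\ell)\langle R_\ell\rangle_\ell,\qquad \mathrm{val}_y(C)=\Phi(\hat T_C-y).$$

The discounts $1-\delta_\ell$ prevent any solution from profiting from the noise at deep levels. A reference solution loses little from them if few of its inliers are deep. Accordingly, a labeling *fits* a reference solution if

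$$\#\{p\in I:\mathrm{lev}(p)>\ell\}\le74\cdot2^{-\ell}z\qquad\text{for }0\le\ell\le L.$$

Let $s=\lceil c_1\epsilon z\rceil$ for a large absolute constant $c_1$. As $\epsilon$ is small, $2s\le z$.

**Lemma 3.2.** *Fix a family of $n^{O(1)}$ labelings determined by Step 1. With high probability, each of them satisfies the following for all integers $y\ge0$.*

*(a) For every $C\subseteq P$ with $1\le|C|\le k$, $\mathrm{cost}_{y+s}(C)\le\mathrm{val}_y(C)$.*

*(b) If the labeling fits $(C,Z)$ and $y\ge|Z|+s$, then $\mathrm{val}_y(C)$ is at most twice the $\ell_q$ norm of $D(\cdot,C)$ over the inliers of finite level.*

*Moreover, suppose the leader knows $\langle\{p:\mathrm{lev}(p)>0\}\rangle_0$ and the count $\langle\cdot\rangle_\ell$ of each class of points with a common label $(\ell,\pi,a)$. Then it can minimize $\mathrm{val}_y$ within a constant factor in polynomial time.*

**Finding the scale without $\Delta$.** We cannot afford fresh counts for every candidate radius. Instead we construct balls whose counts serve all radii at once.

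The *raw balls* of level $\ell$ are of two kinds. For each $x\in S_\ell$, take the closed ball $B(x,\nu_\ell)$. For each edge $xx'$ of a minimum spanning tree of $S_\ell$, take $B(x,\nu_\ell+n\,d(x,x'))$ for one endpoint $x$. Over all levels there are $M\le2n(L+1)$ raw balls.

**Lemma 3.3.** *Any $M$ balls can be ordered and replaced by balls containing them, with radii at most $M^2$ times larger, so that each new ball either contains or is disjoint from each earlier one. The new centers are among the old ones. The balls, and which alternative holds for each pair, can be computed in polynomial time.*

Apply this lemma to all raw balls together, and let $\mathcal B_\ell$ consist of the replacements of the level-$\ell$ balls. Let $r^*$ be the optimal $(k,z)$-center radius, and let $H=26nM^2$.

**Lemma 3.4.** *Fix an optimal $(k,z)$-center solution. With high probability, for every $\ell$, the balls in $\mathcal B_\ell$ of radius at most $Hr^*$ cover all but $2^{-\ell}z$ of its inliers.*

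Let $r$ be zero or one of the ball radii. It defines a labeling as follows. The level of $p$ is the least $\ell$ such that a ball in $\mathcal B_\ell$ of radius at most $r$ contains $p$. Its representative is the center of the first such ball, and its offset is $r$.

In Step 2, each level-$\ell$ machine groups its points in $Q_L$, and separately those in $X_\ell$, by the first ball of $\mathcal B_0\cup\dots\cup\mathcal B_\ell$ that contains them. Points in no ball form one more group. The machine sends the $\tilde O(2^\ell k)$ group sizes. By Lemma 3.3, the first ball containing a point determines all the others. So the leader obtains the counts required by Lemma 3.2 for *every* $r$.

For each $r$, the leader approximately minimizes $\mathrm{val}_{z+s}$ with $q=\infty$. Let $v$ be the least value found.

Consider the largest $r\le Hr^*$. By Lemma 3.4, its labeling fits the optimal center solution. Inliers of finite level have $D\le2r+r^*$. Lemma 3.2(b) thus gives $v\le H'r^*$ for a publicly known $H'=n^{O(1)}$. Lemma 3.2(a) gives a solution of radius at most $v$ with $z+2s$ outliers. Therefore, for each of the three objectives,

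$$\mathrm{OPT}_{z+2s}\le nv,\qquad v\le H'\,\mathrm{OPT}_z.$$

If $v=0$, the leader outputs that solution. Otherwise the guesses are $\Lambda=2^jv/H'$ for $0\le j\le\lceil\log_2(nH')\rceil$. The least guess that is at least $\mathrm{OPT}_{z+2s}$ satisfies

$$\mathrm{OPT}_{z+2s}\le\Lambda\le2\,\mathrm{OPT}_z.\tag{2}$$

The value $v$ has the form $r+d(x,x')$ with $x,x'\in S$. Hence Step 1 determines a family of $n^{O(1)}$ possible guesses, and Lemma 3.2 allows the samples $X_\ell$ to be reused in Step 3.

**The center objective.** For a guess $\Lambda$, let $\mathrm{lev}(p)$ be the least $\ell$ with $d(p,S_{\le\ell})\le10\Lambda$. Let $\pi(p)$ be a nearest point of that set, and let $a(p)=10\Lambda$. A level-$\ell$ machine can compute the required $\tilde O(2^\ell k)$ counts from $S_0,\dots,S_\ell$.

*Proof of Theorem 1.1 for center.* Take an optimal solution with $z+2s$ outliers as the reference, and take $\Lambda$ from (2). Then $T_I(\Lambda)=0$, so the labeling fits by Lemma 3.1. Inliers of finite level have $D\le21\Lambda$. With $y=z+3s$, Lemma 3.2 shows that the least value found in Step 3 is $O(\Lambda)$. By part (a), the output has cost $O(\mathrm{OPT}_z)$ with $z+4s$ outliers.

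For level $\ell$, each participating machine exchanges $\tilde O(2^\ell k)$ words with the leader. By (1), all levels together cost $\tilde O(\Gamma)$. Sending the output costs $k$. Every other machine compares each of its points with $\tilde O(k/\epsilon)$ representatives and balls, which gives the local running time. $\square$

## 4. Extension to the $k$-Median/Means Problems with Outliers

Steps 1 and 2 are unchanged. In Step 3, the recalling radius now grows with the level. For $q\in\{1,2\}$, set

$$t_\ell=\Lambda(2^\ell/z)^{1/q}.$$

Let $\mathrm{lev}(p)$ be the least $\ell$ with $d(p,S_{\le\ell})\le10t_\ell$, and let $\pi(p)$ be a nearest point of that set. Let $a(p)$ be the least number $2^j\Lambda/n$, with integer $j\ge0$, that is at least $d(p,\pi(p))$. Rounded distances are also recorded by Grunau and Rozhoň (2022). Since $t_L\le2\Lambda$, there are only $O(\log n)$ offsets.

**Lemma 4.1.** *Suppose a reference solution satisfies the conclusion of Lemma 3.1 and $\sum_{p\in I}d(p,C)^q\le\Lambda^q$. Then this labeling fits it, and $D(\cdot,C)$ has $\ell_q$ norm $O(\Lambda)$ over the inliers of finite level.*

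The proof is in Appendix B. Take an optimal solution with $z+2s$ outliers as the reference, $\Lambda$ from (2), and $y=z+3s$. Lemmas 4.1 and 3.2 give an output of cost $O(\mathrm{OPT}_z)$ with $z+4s$ outliers. The communication grows by a factor $O(\log n)$. This completes the proof of Theorem 1.1.

## 5. A Matching Lower Bound

Let $\mathcal L=C_0\ln(2mkz)$ for a large constant $C_0$. The implicit constants in the lemmas below do not depend on $C_0$. Fix a $b$-bit protocol as in Theorem 1.2. On inputs with more than $n$ points, we stop it after $b$ bits.

The hard datasets consist of copies of distinct locations, called *items*. Whenever $\mathrm{OPT}_z=0$, a correct output $\hat C$ must contain the locations of all but $(1+\epsilon)z$ points. This is true for all three objectives and every $\alpha$.

First, $b\ge k$. To see this, choose $k$ of $2k$ items at random and give each $2z+1$ copies. The output must be exactly the chosen set. For fixed coins there are at most $2^b$ outputs, so $2^b\ge\frac23\binom{2k}{k}\ge\frac23\,2^k$.

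If an item has a Poisson number of copies, a random partition gives the machines independent Poisson counts. We use this in the following *detection problem*. There are $N$ items with independent, identically distributed types $V_j$. Type 0 is *ordinary*, type 1 is *planted*, and type 2 is a *decoy*. Given the types, machine $i$ holds $X_{ij}$ copies of item $j$. These counts are independent Poisson variables with mean $\lambda_{V_j}$, where

$$\lambda_0=\frac Fm,\qquad\lambda_1=\frac{F+g}m,\qquad\lambda_2=1.$$

Here $F\ge0$ and $g>0$ are parameters. Put $\chi=(\lambda_1-\lambda_0)^2/\lambda_1$.

**Lemma 5.1.** *Assume $\Pr(V_j=0)\ge1/2$ and $\chi\le\mathcal L^{-3}$. Assume also that $\lambda_1>1$ or $\Pr(V_j=2)=1/200$. Any protocol whose output satisfies*

$$\frac1N\sum_j\big[\Pr(j\in\hat C\mid V_j=1)-\Pr(j\in\hat C\mid V_j=0)\big]\ge\frac1{100}$$

*communicates $\Omega(N/(\mathcal L^3\chi))$ bits.*

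We apply this lemma twice. The first application has $10k$ items and uses decoys when the items are rare. The second has many more items than centers, and needs a separate argument when $m$ is small.

**Lemma 5.2.** $b=\Omega(\min\{mk,\Gamma\}/\mathcal L^7)$.

**Lemma 5.3.** *If $G\ge\mathcal L^{11}mk$, then $b=\Omega(G/\mathcal L^9)$.*

The proofs are in Appendix C. If Lemma 5.3 does not apply, then $\min\{mk,\Gamma\}\ge G/\mathcal L^{11}$, and Lemma 5.2 gives $b=\Omega(G/\mathcal L^{18})$. Together with $b\ge k$, this proves Theorem 1.2.

## 6. Conclusion

We have given nearly matching communication bounds for clustering with $(1+\epsilon)z$ outliers on randomly partitioned data, for all $m\ge2$, $k$, $z$ and $\epsilon$. Once $z\ge z_0$, the bound depends on $m$ and $z$ only through $z/m$, the number of outliers per machine. The algorithm has not been evaluated experimentally. It remains open whether one simultaneous message per machine can achieve the same bound.

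## References

Acharya, J., Canonne, C., Liu, Y., Sun, Z., and Tyagi, H. Distributed estimation with multiple samples per user: Sharp rates and phase transition. *NeurIPS*, 2021.

Awasthi, P., Bakshi, A., Balcan, M.-F., White, C., and Woodruff, D. P. Robust communication-optimal distributed clustering algorithms. *ICALP*, 2019.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Barak, B., Braverman, M., Chen, X., and Rao, A. How to compress interactive communication. *STOC*, 2010.

Braverman, M., Ellen, F., Oshman, R., Pitassi, T., and Vaikuntanathan, V. A tight bound for set disjointness in the message-passing model. *FOCS*, 2013.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

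Chakrabarti, A., Cormode, G., and McGregor, A. Robust lower bounds for communication and stream computation. *STOC*, 2008.

Chakrabarty, D. and Negahbani, M. Generalized center problems with outliers. *ICALP*, 2018.

Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. Algorithms for facility location problems with outliers. *SODA*, 2001.

Charikar, M., O'Callaghan, L., and Panigrahy, R. Better streaming algorithms for clustering problems. *STOC*, 2003.

Chen, J., Azer, E. S., and Zhang, Q. A practical algorithm for distributed clustering and outlier detection. *NeurIPS*, 2018.

Chen, J., Sun, H., Woodruff, D. P., and Zhang, Q. Communication-optimal distributed clustering. *NeurIPS*, 2016.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Grunau, C. and Rozhoň, V. Adapting k-means algorithms for outliers. *ICML*, 2022.

Guha, S., Li, Y., and Zhang, Q. Distributed partial clustering. *SPAA*, 2017.

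Huang, J., Feng, Q., Huang, Z., Xu, J., and Wang, J. Fast algorithms for distributed k-clustering with outliers. *ICML*, 2023.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

Krishnaswamy, R., Li, S., and Sandeep, S. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.

Li, S. and Guo, X. Distributed k-clustering for data with heavy noise. *NeurIPS*, 2018.

Malkomes, G., Kusner, M. J., Chen, W., Weinberger, K. Q., and Moseley, B. Fast distributed k-center clustering with outliers on massive data. *NeurIPS*, 2015.

Mettu, R. R. and Plaxton, C. G. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.

## A. Missing Proofs in Sections 2 and 3

**Proof of Lemma 2.2.** While $N>0$ points remain, sample $O(K\log n)$ of them. Remove the $\lceil N/2\rceil$ points closest to the sample, and map each to its nearest sampled point. Their radius is the largest removal distance so far, including this iteration.

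In one iteration, divide the remaining points into cells by their nearest center in $C$. With high probability, in every cell of size at least $\lceil N/(4K)\rceil$, the sample hits the $\lceil N/(4K)\rceil$ points closest to the center. Then fewer than $N/4$ points $p$ are farther than $2d(p,C)$ from the sample.

Consider the first iteration whose radius exceeds $2t$, if there is one. Exactly its $N$ remaining points receive a radius above $2t$. At least $N/2$ of them are farther than $2t$ from the sample. Hence at least $N/4$ have $d(p,C)>t$. $\square$

**Proof of Lemma 2.4.** Each machine applies Lemma 2.2 with $K=k$ and reports how many points have each radius. The coordinator announces the least $r\ge0$ for which at most $8z$ radii exceed $r$. The points with larger radii are sent unchanged. The others are moved to their images, which are sent with multiplicities.

Let $T(t)$ count the points farther than $t$ from optimal centers. If $2t<r$, then $8z<\#\{p:\mathrm{rad}(p)>2t\}\le4T(t)$. Thus $T(t)>2z$, and at most $8(T(t)-z)$ points move farther than $2t$. If $2t\ge r$, no point does. The movement therefore has $\ell_q$ norm at most $16\,\mathrm{OPT}_z$.

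Apply Theorem 2.3 to the moved points. Restricting the centers to these points loses a factor of at most two, and the triangle inequality finishes the proof. $\square$

**Proof of Lemma 3.1.** Fix $\ell$ and let $\tau=\eta_\ell z/50$. Let $c(p)$ be the center in $C$ nearest to $p$. By Lemma 2.1, with high probability,

$$|A|/2-\tau\le|A\cap Q_\ell|/\theta_\ell\le3|A|/2+\tau\tag{3}$$

holds simultaneously for any fixed family of $n^{O(k)}$ sets $A$. We include $Z$, all sets $\{p\in I:d(p,C)>t\}$, and all sets $\{p\in I:d(p,C)\le t,\ c(p)\in C'\}$ with $C'\subseteq C$.

In particular $|Z\cap Q_\ell|\le4\theta_\ell z$. So $C^+=C\cup(Z\cap Q_\ell)$ has at most $K_\ell$ points, and it does not depend on the coins used in Lemma 2.2. Let $T_Q(t)=\#\{p\in I\cap Q_\ell:d(p,C)>t\}$.

Apply Lemma 2.2 with $C^+$. In the first stage, at most $4T_Q(t)$ points have radius above $2t$. So at most $5T_Q(t)$ images, counted with multiplicity, are farther than $3t$ from $C^+$. In the second stage, at most $20T_Q(t)$ images then have radius above $6t$. Taking $t=\max_{p\in I}d(p,C)$ gives the bound on $\nu_\ell$. For general $t$, at most $24T_Q(t)$ points of $Q_\ell$ are farther than $8t$ from $S_\ell$.

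Now let $A=\{p\in I:d(p,C)\le t,\ d(c(p),S_\ell)>9t\}$. This set belongs to our family, and all its points are farther than $8t$ from $S_\ell$. By (3),

$$|A|\le48T_Q(t)/\theta_\ell+2\tau\le72T_I(t)+50\tau.$$

An inlier farther than $10t$ from $S_\ell$ either lies in $A$ or is counted by $T_I(t)$. $\square$

**Proof of Lemma 3.2.** Condition on $Q_L$, its keys, and the coins of Step 1. Each other point lies in $X_\ell$ independently with probability $\rho_\ell$. Over all labelings, centers and distances there are $n^{O(k)}$ sets $U$ and $R_\ell$. By Lemma 2.1, with high probability they all satisfy

$$\big|\langle A\rangle_\ell-|A|\big|\le\delta_\ell|A|+\gamma z.$$

(a) Since $(1+2\gamma)(1-\gamma)\ge1$ and $(1-\delta_\ell)(1+\delta_\ell)\le1$,

$$\hat T_C(t)\ge|U|-\sum_{\ell\ge1}|R_\ell|-(L+2)\gamma z\ge\#\{p:d(p,C)>t\}-\epsilon z.$$

The claim follows from the monotonicity of $\Phi$.

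(b) Let $J(t)=\#\{p\in I:D(p,C)>t\}$. Then $|U|\le|Z|+J(t)+\sum_{\ell\ge1}|R_\ell\cap I|$. As $\delta_\ell\le1/2$, we also have

$$(1+2\gamma)\langle U\rangle_0\le(1+4\gamma)|U|+2\gamma z,\qquad(1-\delta_\ell)\langle R_\ell\rangle_\ell\ge(1-2\delta_\ell)|R_\ell\cap I|-\gamma z.$$

Consequently,

$$\hat T_C(t)\le(1+4\gamma)(|Z|+J(t))+\sum_{\ell\ge1}(4\gamma+2\delta_\ell)|R_\ell\cap I|+\epsilon z.$$

Because the labeling fits, $|R_\ell\cap I|\le148\cdot2^{-\ell}z$. Each summand is therefore $O(\gamma z)$, and the sum is $O(\epsilon z)$. Also, at most $74\epsilon z$ inliers have infinite level. For $c_1$ large enough,

$$\hat T_C(t)\le|Z|+s+2\,\#\{p\in I:t<D(p,C)<\infty\},$$

which proves (b).

For the minimization, create one client for each class $(\ell,\pi,a)$, attached to $\pi$ by a pendant edge of length $a$. Such edges also appear in Guha et al. (2017). The weight of the client is the class count $\langle\cdot\rangle_\ell$, multiplied by $1+2\gamma$ if $\ell=0$ and by $1-\delta_\ell$ otherwise. Then $\hat T_C(t)$ is the weight of the clients farther than $t$ from $C$, plus a known constant $w_0$ that is independent of $C$ and $t$.

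If $y<w_0$, all values are infinite. Otherwise $\mathrm{val}_y$ is the clustering cost of these clients with outlier weight $y-w_0$. All weights and $w_0$ are integer multiples of $\gamma$, of magnitude $n^{O(1)}$. Dividing by $\gamma$ gives an unweighted instance of polynomial size. Apply Theorem 2.3 with candidate centers $S$. Moving each center to its nearest point of $S$ at most doubles every $D(p,C)$, so this restriction loses only a factor of two. $\square$

**Proof of Lemma 3.3.** Insert the balls in order of increasing radius. Maintain a collection of current balls, each weighted by the number of original balls merged into it. After an insertion, repeat the following while possible. If two current balls, with radii $r_1,r_2$ and weights $w_1\ge w_2$, have centers within distance $r_1+r_2$, merge them. The merged ball keeps the first center and has radius $r_1+2r_2$, so it contains both.

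Let $r$ be the radius most recently inserted. A current ball of weight $w$ has radius at most $w^2r$, because $w_1^2+2w_2^2\le(w_1+w_2)^2$.

When merging stops, the current balls are disjoint. The replacement of the inserted ball is the current ball into which it was merged. Every earlier replacement lies inside a known current ball. It is therefore contained in the new replacement or disjoint from it, and we know which. $\square$

**Proof of Lemma 3.4.** Fix $\ell$ and an optimal cluster that meets $Q_\ell$. Let $W$ be the set of nearest representatives in $S_\ell$ of its sampled points. Since $\nu_\ell\le8r^*$, the diameter of $W$ is at most $18r^*$.

If $|W|=1$, a raw ball of radius $\nu_\ell$ contains these sampled points. Otherwise take the smallest subtree of the minimum spanning tree that contains $W$. By the cycle property, its edges have length at most $18r^*$. The raw ball of its longest edge contains the $\nu_\ell$-neighborhood of $W$, and has radius at most $26nr^*$.

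Thus at most $k$ raw balls of radius at most $26nr^*$ cover $I\cap Q_\ell$. The inliers they miss form one of $n^{O(k)}$ possible sets, since the balls are centered at points of $P$. Applying (3) to this family shows that at most $2\tau\le2^{-\ell}z$ inliers are missed. Lemma 3.3 finishes the proof. $\square$

## B. Missing Proof in Section 4

**Proof of Lemma 4.1.** Markov's inequality gives $T_I(t_\ell)\le2^{-\ell}z$. So the labeling fits by Lemma 3.1.

For an inlier of finite level, put $e(p)=d(p,\pi(p))$. No such point has $e(p)>10t_L$. For $t<t_L$, let $j$ be the least index with $t_j>t$. If $e(p)>10t$, then $\mathrm{lev}(p)\ge j$, and hence $d(p,S_j)\ge e(p)>10t$. By Lemma 3.1, at most $73T_I(t)+\eta_jz$ inliers have this property. Integrating gives

$$\sum_p(e(p)/10)^q\le73\Lambda^q+\sum_{j=0}^L\eta_jz\,t_j^q=74\Lambda^q.$$

Finally, $D(p,C)\le\Lambda/n+3e(p)+d(p,C)$, so its norm is $O(\Lambda)$. $\square$

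## C. Missing Proofs in Section 5

### C.1. Information and Hellinger Distance

Write $h^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$. The function $h$ is a metric that bounds total variation distance. Its square is jointly convex, is at most 2, and is at most the KL divergence in nats. We also use the tail bound

$$\Pr\big(|\mathrm{Poisson}(\lambda)-\lambda|>\sqrt{\lambda\mathcal L}+\mathcal L\big)\le2e^{-\mathcal L/2}.\tag{4}$$

Consider independent items, such that the counts of item $j$ on different machines are independent given a variable $V_j$. Take a deterministic protocol of cost $b'\ge1$. Let $\Pi_i$ be the conversation of machine $i$, including the direction of each bit. For a fixed item $j$, define

$$Y_i=(V_{<j},X_{i,>j},\Pi_i),\qquad A_{ij}=I(X_{ij};Y_i\mid V_j),\qquad A'_{ij}=I(V_j;Y_i\mid X_{ij}).$$

These measure what the machine reveals about item $j$ and what it learns about it. Independence of the items gives

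$$A_{ij}\le I(X_{ij};\Pi_i\mid V,X_{i,>j}),\qquad A'_{ij}\le I(V_j;\Pi_i\mid V_{<j},X_i).$$

By the chain rule, each right side sums over $j$ to at most the entropy of $\Pi_i$. Comparing the length of $\Pi_i$ with a geometric law of ratio $1/m$ bounds this entropy by $\mathbb E|\Pi_i|\ln(4m)+2/m$. Therefore

$$\sum_{i,j}(A_{ij}+A'_{ij})=O(b'\mathcal L).\tag{5}$$

The tuple $Y=(Y_1,\dots,Y_m)$ determines the output. Fix the counts of item $j$ to be $x_1,\dots,x_m$. The unrevealed inputs $X_{i,<j}$ are independent given $V_{<j}$, so the law of $Y$ has the form

$$c(y)\prod_i a_i(y_i,x_i).\tag{6}$$

This has two consequences for product distributions on the counts of item $j$.

- If two such distributions differ only at machine $i$, the Hellinger distance between their laws of $Y$ equals that between their laws of $Y_i$.
- Exchanging some machines' factors between two such distributions preserves the Hellinger distance between their laws of $Y$. This is the *cut-and-paste* property.

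We use the following result of Jayram (2009), in the form of Braverman et al. (2016, Lemma 2). Suppose that laws $\mathsf Y_E$, indexed by $E\subseteq[m]$, have the cut-and-paste property, meaning that $h(\mathsf Y_E,\mathsf Y_{E'})$ depends only on $E\cap E'$ and $E\cup E'$. Then

$$h^2(\mathsf Y_\emptyset,\mathsf Y_{[m]})=O\Big(\sum_i h^2(\mathsf Y_\emptyset,\mathsf Y_{\{i\}})\Big).\tag{7}$$

### C.2. Proof of Lemma 5.1

Fix the coins so that the stated advantage is preserved, and let $b'$ be the cost. Let $\mu_u$ be the Poisson law of mean $\lambda_u$. For item $j$, let $\mathsf Y_E$ be the law of $Y$ when machines in $E$ draw their count from $\mu_1$ and the others from $\mu_0$. We claim that

$$h^2(\mathsf Y_\emptyset,\mathsf Y_{\{i\}})=O\big(\mathcal L^2\chi\,(A_{ij}+A'_{ij})+e^{-\mathcal L/2}\big).\tag{8}$$

The advantage implies that the average of $h^2(\mathsf Y_\emptyset,\mathsf Y_{[m]})$ over $j$ is at least $10^{-4}$. By (5), (7) and (8), this average is $O(\mathcal L^3\chi b'/N+me^{-\mathcal L/2})$. So the claim proves the lemma.

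Let $K_{u,x}$ be the law of $Y_i$ when $X_{ij}=x$ and the other machines draw from $\mu_u$. Put

$$\bar\mu=\frac{\mu_0+\mu_1}2,\qquad f=\frac{\mu_1-\mu_0}{\mu_1+\mu_0},\qquad \bar K=\sum_x\bar\mu(x)K_{0,x}.$$

The two laws of $Y_i$ compared in (8) have sum $2\bar K$ and difference $2\sum_x\bar\mu(x)f(x)(K_{0,x}-\bar K)$. Pointwise, Cauchy–Schwarz gives

$$\Big(\sum_x\bar\mu f\,(K_{0,x}-\bar K)\Big)^2\le4\bar K\sum_x\bar\mu f^2\big(\sqrt{K_{0,x}}-\sqrt{\bar K}\big)^2.$$

Since $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/(u+u')$, the left side of (8) is at most $8\sum_x\bar\mu f^2h^2(K_{0,x},\bar K)$. By convexity and the triangle inequality, for any law $K^*$ and any $\beta>0$,

$$h^2(\mathsf Y_\emptyset,\mathsf Y_{\{i\}})\le32\beta^2\sum_x\bar\mu(x)h^2(K_{0,x},K^*)+16\,\bar\mu(|f|>\beta).\tag{9}$$

Let $\delta=1-\lambda_0/\lambda_1$, so that $\chi=\delta^2\lambda_1$. When $\delta\le1/2$,

$$|f(x)|\le\Big|\ln\frac{\mu_1(x)}{\mu_0(x)}\Big|\le\delta|x-\lambda_1|+\delta^2x.\tag{10}$$

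*Case 1: $\lambda_1>1$.* Here $\delta\le\sqrt\chi$ and $\lambda_1-\lambda_0\le\sqrt{\lambda_1}$. By (4), $|x-\lambda_1|=O(\mathcal L\sqrt{\lambda_1})$ outside a set of $\bar\mu$-measure $O(e^{-\mathcal L/2})$. By (10), we can take $\beta=O(\mathcal L\sqrt\chi)\le1/2$. Where $|f|\le1/2$ we have $\bar\mu\le2\mu_0$. Choose $K^*=\sum_x\mu_0(x)K_{0,x}$. Then

$$\sum_x\mu_0(x)h^2(K_{0,x},K^*)\le I(X_{ij};Y_i\mid V_j=0)\le2A_{ij},$$

and (9) gives (8).

*Case 2: $\lambda_1\le1$.* We can take $\beta=O(\delta\mathcal L)$ with $\bar\mu(|f|>\beta)=O(e^{-\mathcal L/2})$. This follows from (4) and (10) if $\delta\le1/2$, and from $|f|\le1$ otherwise. Choose $K^*=K_{0,0}$.

By (6), $K_{u,x}(y)=a_x(y)b_u(y)$ for nonnegative functions $a_x,b_u$. The inequality $\sqrt{b_0b_2}\le(b_0+b_2)/2$ gives $h^2(K_{0,0},K_{0,x})\le2h^2(K_{0,0},K_{2,x})$, as in Bar-Yossef et al. (2004). Hence

$$h^2(K_{0,0},K_{0,x})\le4h^2(K_{0,0},K_{2,0})+4h^2(K_{2,0},K_{2,x}).$$

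Both $(V_j,X_{ij})=(0,0)$ and $(V_j,X_{ij})=(2,0)$ have constant probability. So the first term is $O(A'_{ij})$, and the second has $\mu_2$-average $O(A_{ij})$. For $x\ge1$ we have $\bar\mu(x)\le e\lambda_1\mu_2(x)$, and the term $x=0$ in (9) vanishes. The sum in (9) is therefore $O(\lambda_1(A_{ij}+A'_{ij}))$. Since $\beta^2\lambda_1=O(\mathcal L^2\chi)$, (8) follows. $\square$

### C.3. Proof of Lemma 5.2

Take

$$N=10k,\qquad F=\frac{\max\{0,z-\mathcal L\sqrt z\}}{9k},\qquad g=\mathcal L^2\Big(\frac{\epsilon z}k+\sqrt{\frac zk}+1\Big).$$

Each item is planted with probability $1/200$. If $\lambda_1\le1$, it is a decoy with probability $1/200$. Otherwise there are no decoys. Given the types and the total multiplicities, the partition is uniformly random.

Call an outcome *good* if the following hold:

- At most $k$ items are not ordinary.
- The multiplicity of each item, and the total multiplicity of the first $9k$ ordinary items, are within the deviation in (4).
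- The protocol is correct.

By Markov's inequality and (4), the first two conditions hold with probability at least $0.89$, even conditioned on a particular item being planted. They imply $|P|\le n$. So, under the same conditioning, the outcome is good with probability at least $1/2$.

In a good outcome, those $9k$ ordinary items have at most $z$ copies, so $\mathrm{OPT}_z=0$. Every ordinary item has at least $F-g/\mathcal L$ copies, and every other item has at least $F+g/2$. Suppose $\hat C$ misses $w$ planted items. Choose $9k$ items outside $\hat C$, including these $w$. Correctness implies

$$9k(F-g/\mathcal L)+wg/2\le(1+\epsilon)z.$$

Both $\epsilon z$ and $\mathcal L\sqrt z$ are at most $kg/\mathcal L$, so $w\le22k/\mathcal L$.

The expected number of planted items is $k/20$. Hence the expected number in $\hat C$ is at least $k/40-22k/\mathcal L$, and the average of $\Pr(j\in\hat C\mid V_j=1)$ is at least $0.4$. Since $|\hat C|\le k$, the average for ordinary items is at most $0.11$.

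Finally, $F+g\ge(z/k+1)/9$, so

$$\chi=\frac{g^2}{m(F+g)}=O\Big(\frac{\mathcal L^4(1+\epsilon^2z/k)}m\Big).$$

If $\chi\le\mathcal L^{-3}$, Lemma 5.1 gives $b=\Omega(k/(\mathcal L^3\chi))$. Otherwise the same bound follows from $b\ge k$. Substituting the estimate for $\chi$ proves the lemma. $\square$

### C.4. Proof of Lemma 5.3

The hypothesis gives $z\ge G/2$. Put $w=2z/G\ge1$ and

$$g=\lceil\mathcal L\sqrt{mw}\,\rceil,\qquad F=\begin{cases}\max\{m,\mathcal L^6w\}&\text{if }m\ge\mathcal L^6,\\ g^2&\text{otherwise,}\end{cases}\qquad N=\Big\lfloor\frac z{3F}\Big\rfloor.$$

In both cases $g\le F$ and $N\ge\mathcal Lk$. From $G\le\Gamma$ we get $\epsilon z\le k\sqrt{mw}\le kg/4$.

Plant each item independently with probability $4k/N$, and use no decoys. The multiplicities are specified below. With probability at least $0.99$, ordinary items will have at most $F+g/4$ copies, and planted items will have between $F+3g/4$ and $F+5g/4$. The total is then at most $z$.

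**Padding.** Before running the protocol, pad the dataset to exactly $z+k\lceil F+3g/4\rceil$ points, aborting if it is already larger. To do this, the machines report their sizes. The coordinator assigns the missing points to uniformly random machines, and gives each machine an interval in a shared random ordering of unused locations. This costs $O(m\mathcal L)$ bits. Given the padded dataset, the partition is still uniformly random. Let $b'=b+O(m\mathcal L)$ be the total cost.

With probability at least $1-e^{-9/8}>0.67$, at least $k$ items are planted. If the multiplicity bounds also hold, then $\mathrm{OPT}_z=0$, and a correct output covers at least $k(F+g/2)$ points. It must then contain at least $k/4$ planted items. So $\hat C$ contains at least $k/10$ planted items in expectation, and

$$\frac1N\sum_j\Pr(j\in\hat C\mid j\text{ planted})\ge\frac1{40},\qquad \frac1N\sum_j\Pr(j\in\hat C\mid j\text{ ordinary})\le\frac2{\mathcal L}.\tag{11}$$

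The second inequality uses only $|\hat C|\le k$. Thus the coins can be fixed so that both hold. Since $m\mathcal L\le G/\mathcal L^{10}$, it remains to prove $b'=\Omega(G/\mathcal L^9)$.

**Many machines: $m\ge\mathcal L^6$.** Use Poisson multiplicities with means $F$ and $F+g$. Since $F\le mw$, (4) gives the required multiplicity bounds. We have $\lambda_1>1$ and $\chi\le4\mathcal L^2w/F\le\mathcal L^{-3}$. Lemma 5.1 gives

$$b'=\Omega\big(NF/(\mathcal L^5w)\big)=\Omega(G/\mathcal L^5).$$

**Few machines: $m<\mathcal L^6$.** An ordinary item has $F$ or $F-g$ copies with equal probability. A planted item has $F+g$ copies.

Merge the machines into two groups, the first containing a fraction $\sigma=\lfloor m/2\rfloor/m\in[1/3,1/2]$ of them. Each group distributes its points among its members using coins, which we fix together with the others. Its view contains the conversations of all its members. Equations (5) and (6) then apply to the two groups, once we define $V_j$ so that their counts are conditionally independent.

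A planted item has counts $(x,x')$, where $x'=F+g-x$ and $x$ has law $\psi=\mathrm{Bin}(F+g,\sigma)$. Let $W=\{x:|x-\sigma(F+g)|\le10g\}$. Chebyshev's inequality gives $\psi(W)\ge1-1/200$. For $x\in W$, define

$$e^x_{11}=(x,x'),\quad e^x_{10}=(x,x'-g),\quad e^x_{01}=(x-g,x'),\quad e^x_{00}=(x-g,x'-g).$$

Recall that $F=g^2$ and $g\ge\mathcal L$. By the local limit theorem for binomial laws, each of the last three pairs has probability $\Theta(1/g)$ for an ordinary item. This is at least $c'\psi(x)$ for an absolute constant $c'>0$.

The ordinary law is therefore a mixture of the following product distributions. For each $x\in W$, take the uniform laws on $\{e^x_{00},e^x_{10}\}$ and on $\{e^x_{00},e^x_{01}\}$, each with weight $c'\psi(x)$. Each pair of counts occurs in at most two of these laws, so the remaining mass is nonnegative. Decompose the remainder, and also the planted law, into point masses. Let $V_j$ record whether $j$ is planted and which component was drawn.

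Write $\mathsf Y^x_{uv}$ for the law of $Y$ when item $j$ has counts $e^x_{uv}$. The two-point components give

$$\sum_{x\in W}\psi(x)\big[h^2(\mathsf Y^x_{00},\mathsf Y^x_{10})+h^2(\mathsf Y^x_{00},\mathsf Y^x_{01})\big]=O(A_{1j}+A_{2j}).$$

By cut-and-paste, $h(\mathsf Y^x_{00},\mathsf Y^x_{11})=h(\mathsf Y^x_{10},\mathsf Y^x_{01})$. The triangle inequality and Cauchy–Schwarz now yield

$$\Pr(j\in\hat C\mid j\text{ planted})\le\frac1{200}+\frac1{c'}\Pr(j\in\hat C\mid j\text{ ordinary})+O\big(\sqrt{A_{1j}+A_{2j}}\big).$$

Averaging over $j$ and using (5) and (11) gives $b'=\Omega(N/\mathcal L)$. Here $F\le4\mathcal L^8w$, so $N=\Omega(G/\mathcal L^8)$ and $b'=\Omega(G/\mathcal L^9)$. $\square$
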